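\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dif}{d}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\esssup}{ess\,sup}
\renewcommand{\labelenumi}{\alph{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
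\title[The number of layers in dynamic reinsurance]{The number of layers in optimal dynamic reinsurance under the expected premium principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the shape of optimal treaties in discrete-time dynamic reinsurance under the expected premium principle, without any convexity of the value functions. Suppose that the premium income is independent of the claims and that, above a quantile fixed by the safety loading, the claim distribution has no atoms or gaps and fails to have a locally log-concave density at exactly $r$ points. Let the risk measure be quasi-concave under mixtures, as Value-at-Risk and all spectral risk measures are. Then, under the known existence conditions, the recursive cost of capital is minimized by treaties with at most $r+2$ layers. For every such claim distribution the number $r+2$ is best possible, already in a two-period model with a budget constraint, Expected Shortfall at a suitable level and a suitable random income. Hence a limited layer plus a stop-loss suffice for log-concave claims, whereas no heavy-tailed distribution in this class admits a bound valid in all models. The proof represents every retained loss distribution as a mixture over layer treaties which all have the same premium.
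\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words}: Optimal reinsurance, cost of capital, layer treaty, log-concavity, risk-sensitive Markov Decision Process

\noindent\textsc{AMS subject classifications}: 91G05, 91G70, 90C40, 60E15}

\section{Introduction}

The best known results on optimal reinsurance describe the shape of the contract. \citet{Borch} and \citet{Arrow} showed that a risk-averse insurer who pays an expected value premium should buy a stop-loss treaty. For the cost of capital criterion of \citet{CaiTan}, a single layer is optimal under Value-at-Risk and Expected Shortfall \citep{ChiTan}, and several layers can be optimal under general distortion risk measures and premiums \citep{Cui}. Results of this kind turn an optimization over functions into the choice of a few attachment points.

Much less is known when the treaty is renewed every year. \citet{Schael} and \citet{DicksonWaters} optimize within a parametric family chosen in advance. \citet{BG} admit all incentive compatible treaties and obtain stop-loss contracts in a convex case. \citet{Glauner} introduced the recursive cost of capital problem, derived its Bellman equation and proved that optimal Markov policies exist. He identified the optimal treaties in two cases, Value-at-Risk and the absence of a budget constraint, in both of which the problem collapses to a static one. His last example, Expected Shortfall with uniform claims and a budget constraint, ends with the observation that the last but one period poses a structurally different problem.

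The obstacle is a lack of convexity. If reinsurance cannot be bought on credit, one more unit of capital buys cover for an insurer with a small positive surplus and none for an insurer in deficit. The value function therefore has a concave kink, and comparisons in convex order are no longer available. Static results for non-convex criteria do not fill the gap. The truncated stop-loss treaties of \citet{Kaluszka} are not incentive compatible. \citet{XuZhouZhuang} impose incentive compatibility, but their non-convexity comes from probability weighting and their utility is concave. Other recent dynamic work, such as \citet{JinXuZou} and \citet{Acciaio}, is set in continuous time.

This paper shows that the number of layers can be bounded without any knowledge of the shape of the value function, and it determines the best such bound for each claim distribution. We use the expected premium principle with loading $\theta>0$ and an income independent of the claims $Y$. Assume that $Y$ has no atoms or gaps above $q=\VaR_{\theta/(1+\theta)}(Y)$. Let $r\in\N_0\cup\{\infty\}$ be the number of points in $(q,\esssup Y)$ near which $Y$ has no log-concave density.
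\begin{enumerate}
\item If $r<\infty$, the existence conditions of \citet{Glauner} hold and the risk measures are quasi-concave under mixtures, then some optimal policy uses at most $r+2$ layers in every state. This is true for finite and infinite planning horizons (Theorem \ref{thm:upper}).
\item For no such $Y$ can the number $r+2$ be lowered. It is needed in a stationary two-period model with a budget constraint, Expected Shortfall at a suitable level and a suitable random income. If $r=\infty$, as for all heavy-tailed claims, no finite bound holds for all such models (Theorem \ref{thm:lower}).
\item If the density is strictly log-convex beyond $\VaR_\alpha(Y)$, where $\alpha>\theta/(1+\theta)$, then \emph{every} treaty that cedes nothing below $\VaR_\alpha(Y)$ is a limit of optimal treaties of such models with level $\alpha$ (Theorem \ref{thm:lower}). This applies to Pareto claims.
\end{enumerate}

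Behind a) is a representation theorem which involves no optimality criterion: the retained loss of a treaty has the same distribution as that of a lottery over layer treaties, each of which costs exactly the original premium. For claims without atoms or gaps above zero, it also applies to ruin probabilities and yields a version of Arrow's theorem without risk aversion.

The idea of reducing a constrained problem to the extreme points of a set of distributions is borrowed from moment problems \citep{Winkler} and from the proof by \citet{FG} of the localization lemma of \citet{LS}. In economics, \citet{KMS} use it for majorization constraints. Our set is defined by the dispersive order and is in general not convex. The new observation is that log-concavity still lets one move along line segments inside it.

Section \ref{sec:risk} fixes the conditions on risk measures and claims, and Section \ref{sec:model} recalls the model. The representation theorem and its converse are proved in Section \ref{sec:lottery}. Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds for the cost of capital problem. Other criteria are treated in Section \ref{sec:other} and concrete claim distributions in Section \ref{sec:examples}.

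\section{Risk measures and claim distributions}\label{sec:risk}

Fix $p\in[1,\infty)$. Positive values of random variables are losses, and monotonicity is meant in the weak sense. All risk measures $\rho:L^p\to\bar\R$ are law-invariant. We call $\rho$ \emph{monetary} if it is monotone and translation invariant, \emph{normalized} if $\rho(0)=0$, and \emph{coherent} if it is monetary, positive homogeneous and subadditive. It has the \emph{Fatou property} if it is lower semicontinuous along almost surely convergent sequences dominated in $L^p$. For $\alpha\in(0,1)$ let $\VaR_\alpha(X)=\inf\{t:\P(X\le t)\ge\alpha\}$ and
\begin{equation}\label{eq:RU}
\ES_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1\VaR_u(X)\dif u=\min_{c\in\R}\Big\{c+\frac{\E(X-c)^+}{1-\alpha}\Big\}.
\end{equation}
The minimum is attained at $\VaR_\alpha(X)$, see \citet{RU}. In particular, $\ES_\alpha$ is Lipschitz continuous on $L^1$.

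\begin{definition}
A risk measure $\rho$ is \emph{mixture quasi-concave} if $\rho(X)\ge\inf_s\rho(X_s)$ whenever $X,X_s\in L^p$ and $\P(X>t)=\int\P(X_s>t)\,\nu(\dif s)$, $t\in\R$, for a probability measure $\nu$.
\end{definition}

In words, drawing lots between positions is never better than taking the best of them.

\begin{lemma}
Value-at-Risk, the entropic risk measure, expectiles and all spectral risk measures, including Expected Shortfall, are mixture quasi-concave.
\end{lemma}
\begin{proof}
In the first three cases, $\rho(X)>t$ is equivalent to $\E\,\ell(X-t)>0$, where $\ell(x)$ equals $\1\{x>0\}-(1-\alpha)$, $e^{\gamma x}-1$ and $\alpha x^+-(1-\alpha)x^-$, respectively. This condition is preserved by mixing. A spectral risk measure has the form
\[ \rho(X)=\int_0^\infty\chi(\P(X>t))\dif t-\int_{-\infty}^0 1-\chi(\P(X>t))\dif t \]
with a concave distortion function $\chi$, and the second integral is at most $\E X^-$. Jensen's inequality and Tonelli's theorem give $\rho(X)\ge\int\rho(X_s)\,\nu(\dif s)$.
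\end{proof}

For a claim $Y\in L^1_+$ we write $S(y)=\P(Y>y)$, $S(\infty)=0$ and $\bar y=\esssup Y\le\infty$.

\begin{definition}
Let $0\le a<\bar y$. The claim $Y$ is \emph{regular above $a$} if the restriction of $S$ to $[a,\infty)$ is continuous and $S$ is strictly decreasing on $[a,\bar y)$. A point of $(a,\bar y)$ is \emph{exceptional} if it lies in no open interval on which $Y$ has a positive log-concave density. The number of exceptional points in $(a,\bar y)$ is denoted by $r_a(Y)\in\N_0\cup\{\infty\}$.
\end{definition}

Nothing is assumed about $Y$ on $[0,a]$. A positive log-concave function on an open interval is continuous, and concavity is a local property. Hence a compact subinterval of $(a,\bar y)$ without exceptional points lies in an open interval on which $Y$ has a positive log-concave density.

\section{Dynamic reinsurance model}\label{sec:model}

A treaty for a claim $Y$ is described by its retained loss function, an element of
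\[ \F=\{f:\ f(0)=0,\ f\text{ and }\id-f\text{ increasing}\}. \]
We regard treaties as functions on $[0,\bar y)$, since this restriction determines $f(Y)$ almost surely. Under locally uniform convergence, $\F$ is a compact metric space. The map $f\mapsto f(Y)\in L^1$ is continuous by dominated convergence, and so is the premium
\[ \pi_R(f)=(1+\theta)\,\E[Y-f(Y)],\qquad\theta>0. \]
A treaty has \emph{at most $k$ layers} if
\begin{equation}\label{eq:layers}
y-f(y)=\sum_{i=1}^k\big(\min\{y,c_{2i}\}-\min\{y,c_{2i-1}\}\big),\qquad 0\le c_1\le\dots\le c_{2k}\le\infty.
\end{equation}
Let $\F_k$ be the set of these treaties and $\G_k\subseteq\F_k$ the subset with $c_{2k}=\infty$, where the top layer is a (possibly void) stop-loss cover. Both sets are continuous images of compact parameter sets and contain $\id$. We also need the compact set
\[ \F^a=\{f\in\F:\ f(y)=y\text{ for }y\le a\}. \]

The model is that of \citet{Glauner} with the expected premium principle. The claims $Y_1,Y_2,\ldots\in L^p_+$ and the incomes $Z_1,Z_2,\ldots\in L^\infty_+$ are assumed to be mutually independent, which includes deterministic incomes. In period $[n,n+1)$ the premium $\pi_{R,n}$ is calculated from $Y_{n+1}$ with loading $\theta_n>0$. An insurer with surplus $x$ chooses $f\in D_n(x)$, where either $D_n(x)=\F$ or, under the \emph{budget constraint},
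\[ D_n(x)=\{f\in\F:\ \pi_{R,n}(f)\le x^+\}. \]
The next surplus is $X'=x+Z_{n+1}-f(Y_{n+1})-\pi_{R,n}(f)$.

A policy $\pi=(d_0,d_1,\dots)$ selects $f=d_n(h_n)\in D_n(x_n)$ as a measurable function of the history $h_n=(x_0,f_0,\dots,x_n)$. Given a horizon $N\in\N$, risk measures $\rho_n$ and a discount factor $\beta\in(0,1]$, its cost of capital is defined by $V_{N\pi}=0$ and
\[ V_{n\pi}(h_n)=\rho_n\big(-X'+\beta V_{n+1\pi}(h_n,d_n(h_n),X')\big). \]
As in \citet[Remark 4.2]{Glauner}, policy values are taken to be measurable. The objective is to minimize $V_{0\pi}$. For $N=\infty$ one minimizes the limit of the finite horizon values over Markov policies.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] Each $\rho_n$ is a normalized monetary risk measure with the Fatou property, and $\rho_n(\lambda Y_{n+1})<\infty$ for all $\lambda\ge0$.
\item[(ii)] If $N=\infty$, then the model data do not depend on $n$, $\beta<1$, and the risk measure is coherent and never equals $-\infty$.
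\end{enumerate}
\end{assumption}

For a decreasing function $v$ put $\psi_v(s)=s+\beta v(-s)$, which is increasing, and
\[ L_nv(x,f)=\rho_n\Big(\psi_v\big(f(Y_{n+1})+\pi_{R,n}(f)-Z_{n+1}-x\big)\Big). \]
The following is contained in Theorems 4.5 and 5.5 of \citet{Glauner}.

\begin{proposition}\label{prop:bellman}
Under Assumption \ref{ass}, the minimal cost of capital at time $n$ is a function $J_n$ of the current surplus. It is decreasing, lower semicontinuous and of at most linear growth, and
\[ J_N=0,\qquad J_n(x)=\min_{f\in D_n(x)}L_nJ_{n+1}(x,f). \]
Any sequence of measurable minimizers is an optimal policy. For $N=\infty$ the value function $J$ has the same properties and satisfies $J(x)=\min_{f\in D(x)}LJ(x,f)$, and any measurable minimizer defines an optimal stationary policy.
\end{proposition}

It is well known that very frequent losses should not be ceded. We use this in the following form.

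\begin{lemma}\label{lem:low}
Let $q=\VaR_{\theta/(1+\theta)}(Y)<\bar y$. For each $f\in\F$ there is $\tilde f\in\F^q$ with $\pi_R(\tilde f)\le\pi_R(f)$ and $\tilde f+\pi_R(\tilde f)\le f+\pi_R(f)$.
\end{lemma}
\begin{proof}
Let $I=\id-f$ and $\tilde f(y)=f(y)+I(\min\{y,q\})$. Then $\tilde f\in\F^q$ and $\tilde f-f\le I(q)$. Since $(1+\theta)S\ge1$ on $[0,q)$, we have $\pi_R(f)-\pi_R(\tilde f)=(1+\theta)\int_0^qI'(y)S(y)\dif y\ge I(q)$.
\end{proof}

\section{Lotteries over layer treaties}\label{sec:lottery}

Throughout this section, $Y\in L^1_+$ is regular above $a$. We write $S_f(t)=\P(f(Y)>t)$.

\begin{definition}
A \emph{lottery} is a Borel probability measure $\nu$ on $\F^a$. It \emph{replicates} $f\in\F^a$ if
\[ \E g(Y)=\E f(Y)\ \text{ for $\nu$-almost all }g\qquad\text{and}\qquad S_f(t)=\int S_g(t)\,\nu(\dif g)\ \text{ for all }t\ge0. \]
The treaty $f$ is \emph{rigid} if the point mass at $f$ is the only lottery replicating it.
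\end{definition}

The first condition is the essential one. Every treaty that may be drawn has the premium of $f$, so it satisfies the same budget constraint and shifts the surplus by the same amount.

By regularity, $S:[a,\bar y]\to[0,S(a)]$ is a homeomorphism. Define
\[ H_s(u)=S\big(S^{-1}(u)+s\big),\qquad s\ge0,\ u\in[0,S(a)]. \]
This function is jointly continuous and increasing in $u$, with $H_0=\id$ and $H_s\circ H_t=H_{s+t}$.

\begin{lemma}\label{lem:basic}
A treaty $f\in\F^a$ is determined by $S_f$. It satisfies $S_f\le S$, with equality on $[0,a)$, and
\begin{equation}\label{eq:decay}
S_f(t+s)\le H_s(S_f(t)),\qquad t\ge a,\ s\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The comparison with $S$ is clear. Let $y_f(t)=\sup\{y\in[0,\bar y):f(y)\le t\}$. Then $S_f=S\circ y_f$. For $t\ge a$ we have $y_f(t)\ge a$ and thus $y_f(t)=S^{-1}(S_f(t))$. These values determine $f$. As $f$ is $1$-Lipschitz, $y_f(t+s)\ge\min\{y_f(t)+s,\bar y\}$, which is \eqref{eq:decay}.
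\end{proof}

We first solve a discrete version of the problem. For $m\in\N$ and $\Delta>0$ let $t_j=a+j\Delta$ and
\[ U=\Big\{\big(S(y_0),\dots,S(y_{m-1})\big):\ y_j\in[a,\bar y],\ \ y_{j+1}\ge\min\{y_j+\Delta,\bar y\}\Big\}\subseteq\R^m. \]
This set is compact. By \eqref{eq:decay} it contains $(S_f(t_j))_{j<m}$ for every $f\in\F^a$.

\begin{lemma}\label{lem:extreme}
Let $r=r_a(Y)<\infty$, $\sigma\in\R$ and $K=\{v\in U:\sum_jv_j=\sigma\}$. If $v\in K$ is not the midpoint of two distinct points of $K$, then $v=(S_g(t_j))_{j<m}$ for some $g\in\G_{r+2}\cap\F^a$.
\end{lemma}
\begin{proof}
Write $v_j=S(y_j)$ with $y_j\in[a,\bar y]$. Let $g$ have slope one on $[0,a]$ and on the intervals $[y_j,y_j+\Delta]$ with $y_j<\bar y$, and slope zero elsewhere. If $y_j<\bar y$, then $g(y_j)=t_j$ and $g$ increases strictly to the right of $y_j$. If $y_j=\bar y$, then $g\le t_j$. In both cases $S_g(t_j)=v_j$.

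Split the indices with $y_j<\bar y$ into maximal runs $\{i,\dots,i'\}$ along which $y_{j+1}=y_j+\Delta$. The corresponding intervals $[y_i,y_{i'}]$ are disjoint. Call a run \emph{free} if its interval contains neither $a$ nor an exceptional point. The treaty $g$ has one layer in front of each run that does not start at $a$, and a final unlimited layer. At most $r$ runs contain an exceptional point. It is therefore enough to show that at most one run is free.

Let $B$ be a free run and $\varphi$ a positive log-concave density of $Y$ on a neighborhood of its interval. For $j\in B$ and small $|s|$ set
\[ \Phi_j(s)=\int_0^s\frac{\varphi(y_j+\xi)}{\varphi(y_j)}\dif\xi. \]
By log-concavity, $\varphi(y+\xi)/\varphi(y)$ is decreasing in $y$ for $\xi>0$ and increasing in $y$ for $\xi<0$. Hence $\Phi_{j+1}(s)\le\Phi_j(s)$ for \emph{both} signs of $s$, whenever $j,j+1\in B$. The $\Phi_j$ are continuous and strictly increasing. For small $|\varepsilon|$ the points $y_j(\varepsilon)=y_j+\Phi_j^{-1}(\varepsilon)$ consequently satisfy
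\begin{equation}\label{eq:move}
y_{j+1}(\varepsilon)\ge y_j(\varepsilon)+\Delta\qquad\text{and}\qquad S(y_j(\varepsilon))=v_j-\varepsilon\varphi(y_j).
\end{equation}
So the constraints inside the run are preserved, while $v$ moves along a straight line. The constraints at the two ends of the run are slack, by maximality and $y_i>a$, or hold trivially because the next point is $\bar y$.

Suppose there were two free runs $B$ and $B'$. Apply \eqref{eq:move} with $\varepsilon/\sum_{j\in B}\varphi(y_j)$ on $B$ and with $-\varepsilon/\sum_{j\in B'}\varphi(y_j)$ on $B'$. This leaves $\sum_jv_j$ unchanged. We obtain a vector $e\ne0$ with $v+\varepsilon e\in K$ for all small $|\varepsilon|$, contrary to the hypothesis.
\end{proof}

\begin{theorem}\label{thm:lottery}
If $r=r_a(Y)<\infty$, then every $f\in\F^a$ is replicated by a lottery concentrated on $\G_{r+2}$.
\end{theorem}
\begin{proof}
Take $\Delta=m^{-1/2}$. For $v\in U$ let $T_v$ equal $S$ on $[0,a)$, $v_j$ on $[t_j,t_{j+1})$ and $0$ on $[t_m,\infty)$. If $g\in\F^a$ and $v=(S_g(t_j))_{j<m}$, then the monotonicity of $S_g$ yields
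\begin{equation}\label{eq:error}
\int_0^\infty|S_g(t)-T_v(t)|\dif t\le\Delta+\E(Y-t_m)^+=:\eta_m,
\end{equation}
and $\eta_m\to0$ as $m\to\infty$.

Let $u=(S_f(t_j))_{j<m}$ and define $K$ with $\sigma=\sum_ju_j$. By Minkowski's theorem, $u=\sum_i\lambda_iv^i$ is a finite convex combination of extreme points of the convex hull of the compact set $K$. These points lie in $K$, and Lemma \ref{lem:extreme} provides corresponding treaties $g_i\in\G_{r+2}\cap\F^a$. We have $T_u=\sum_i\lambda_iT_{v^i}$, and each $T_{v^i}$ has the same integral as $T_u$. Let $\nu_m$ give mass $\lambda_i$ to $g_i$. By \eqref{eq:error},
\[ \int|\E g(Y)-\E f(Y)|\,\nu_m(\dif g)\le2\eta_m,\qquad\Big|\int\E\,\phi(g(Y))\,\nu_m(\dif g)-\E\,\phi(f(Y))\Big|\le2\eta_m \]
for every $1$-Lipschitz function $\phi$. Both integrands are continuous in $g$. Since $\G_{r+2}\cap\F^a$ is compact, a subsequence of $(\nu_m)$ converges weakly to a probability measure on this set. The limit replicates $f$.
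\end{proof}

For the converse we show that each exceptional point can force one more layer. No smoothness of $S$ is needed.

\begin{lemma}\label{lem:support}
Let $O\subseteq(a,\bar y)$ be an open interval containing an exceptional point. There are arbitrarily small $\varepsilon>0$ for which one can find $[y,y+\varepsilon]\subseteq O$ and $\gamma>0$ such that, with $u_0=S(y)$,
\begin{equation}\label{eq:support}
H_\varepsilon(u)<H_\varepsilon(u_0)+\gamma(u-u_0)\qquad\text{for all }u\ne u_0\text{ near }u_0.
\end{equation}
\end{lemma}
\begin{proof}
Let $O'$ be an open interval around the exceptional point with compact closure in $O$. We claim that $H_\varepsilon$ fails to be convex on $S(O')$ for arbitrarily small $\varepsilon$.

Otherwise the non-negative functions $h_\varepsilon(u)=(u-H_\varepsilon(u))/\varepsilon$ are concave on $S(O')$ along a sequence $\varepsilon\downarrow0$. Since $S$ is differentiable almost everywhere, they have finite limits on a dense set. By Theorem 10.8 in \citet{Rockafellar}, they converge locally uniformly to a concave function $h\ge0$. Integrating $h_\varepsilon(S(y))=(S(y)-S(y+\varepsilon))/\varepsilon$ and passing to the limit gives
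\[ S(y_1)-S(y_2)=\int_{y_1}^{y_2}h(S(y))\dif y,\qquad y_1,y_2\in O'. \]
Thus $\varphi=h\circ S$ is a continuous density of $Y$ on $O'$. The function $h$ is not identically zero and hence positive by concavity. The right derivative of $\log\varphi$ at $y$ is $-h'_-(S(y))$, which decreases in $y$. So $\varphi$ is log-concave, a contradiction.

Take a small $\varepsilon$ as in the claim. There are $u_1<u_2$ in $S(O')$ such that $H_\varepsilon$ exceeds its chord $l$ over $[u_1,u_2]$ at some point. For small $\eta>0$, the function $H_\varepsilon(u)-l(u)+\eta(u-u_1)(u-u_2)$ then attains its maximum over $[u_1,u_2]$ at an interior point $u_0$. This means that
\[ H_\varepsilon(u)\le H_\varepsilon(u_0)+\gamma(u-u_0)-\eta(u-u_0)^2,\qquad u\in[u_1,u_2], \]
for some $\gamma\in\R$. As $H_\varepsilon$ is increasing, $\gamma>0$. Finally, $y=S^{-1}(u_0)\in O'$, so $[y,y+\varepsilon]\subseteq O$ if $\varepsilon$ is small enough.
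\end{proof}

\begin{theorem}\label{thm:rigid}
\begin{enumerate}
\item For every $r\in\N_0$ with $r\le r_a(Y)$ there is a rigid treaty in $\F_{r+2}\setminus\F_{r+1}$ which belongs to $\F^b$ for some $b>a$. In particular, the number of layers in Theorem \ref{thm:lottery} cannot be reduced.
\item If $\bar y=\infty$ and $Y$ has a strictly log-convex density on $(a,\infty)$, then every bounded treaty in $\F^a$ with finitely many layers is rigid.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, $f$ has slope one on $[0,a]$ and on finitely many intervals $[y,y+\varepsilon]\subseteq[a,\bar y)$, and slope zero elsewhere. For such an interval put $t=f(y)$ and call $[t,t+\varepsilon)$ a \emph{stretch}. The stretches partition $[a,\max f)$, and
\[ S_f(t+s)=H_s(S(y)),\qquad0\le s<\varepsilon. \]
Let $\nu$ replicate $f$. Since $S_f(\max f)=0$, almost every $S_g$ vanishes on $[\max f,\infty)$. Suppose that at the left end of a stretch
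\begin{equation}\label{eq:left}
S_g(t)=S_f(t)\qquad\text{for $\nu$-almost all }g.
\end{equation}
Then $S_g\le S_f$ on the stretch by \eqref{eq:decay}. Since $S_f$ is the mean of the right-continuous functions $S_g$, it follows that almost surely $S_g=S_f$ on the whole stretch. By Lemma \ref{lem:basic}, $f$ is rigid once \eqref{eq:left} is shown for all stretches.

We begin with b). If $\varphi$ is the density, then $H_\varepsilon'(S(y))=\varphi(y+\varepsilon)/\varphi(y)$ increases strictly in $y$. So $H_\varepsilon$ is strictly concave. By \eqref{eq:decay} and Jensen's inequality,
\[ H_\varepsilon(S_f(t))=\int S_g((t+\varepsilon)-)\,\nu(\dif g)\le\int H_\varepsilon(S_g(t))\,\nu(\dif g)\le H_\varepsilon(S_f(t)). \]
Equality in Jensen's inequality gives \eqref{eq:left}.

For a), choose $b\in(a,\bar y)$ and disjoint open intervals $O_1<\dots<O_{r+1}$ in $(b,\bar y)$ such that each of the first $r$ contains an exceptional point. The function
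\[ \Lambda_\varepsilon(u)=\int_0^\varepsilon H_s(u)\dif s \]
is continuous and strictly increasing with $\Lambda_\varepsilon(0)=0$. We choose intervals $[y_i,y_i+\varepsilon_i]\subseteq O_i$ successively and write $u_i=S(y_i)$. For $i\le r$ we take the interval from Lemma \ref{lem:support}. We then fix $\tau_i>0$ such that \eqref{eq:support} holds at $u_i$, with a slope $\gamma_i>0$, for all $u\ne u_i$ with $|\Lambda_{\varepsilon_i}(u)-\Lambda_{\varepsilon_i}(u_i)|<\tau_i$. For $i=r+1$ any interval will do. At each step we require $\varepsilon_i<\tau_j/(r+1)$ for all $j<i$, so that
\begin{equation}\label{eq:scales}
\sum_{j>i}\varepsilon_j<\tau_i,\qquad i=1,\dots,r.
\end{equation}
Let $f$ have slope one exactly on $[0,b]$ and on these $r+1$ intervals. Then $f\in\F_{r+2}\setminus\F_{r+1}$.

For the stretch $[a,b)$, \eqref{eq:left} follows from $S_g(a)\le S(a)=S_f(a)$. Now let $[t,t+\varepsilon)$ be the stretch of the $i$-th interval, so that $\varepsilon=\varepsilon_i$. Assume inductively that $S_g=S_f$ on $[0,t)$ almost surely. By \eqref{eq:decay}, there is a unique $u(g)\in[0,S_g(t)]$ with
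\[ \Lambda_\varepsilon(u(g))=\int_0^\varepsilon S_g(t+s)\dif s. \]
For some $s\in[0,\varepsilon)$ we must have $S_g(t+s)\le H_s(u(g))$. Another application of \eqref{eq:decay} gives $S_g((t+\varepsilon)-)\le H_\varepsilon(u(g))$.

Almost surely, $S_g$ and $S_f$ have the same integral, agree on $[0,t)$ and vanish on $[\max f,\infty)$. As they take values in $[0,1]$,
\[ |\Lambda_\varepsilon(u(g))-\Lambda_\varepsilon(u_i)|\le\sum_{j>i}\varepsilon_j. \]
If $i=r+1$, this says that $u_i=u(g)\le S_g(t)$, and \eqref{eq:left} follows by taking means. If $i\le r$, then \eqref{eq:scales} allows us to apply \eqref{eq:support}:
\[ S_g((t+\varepsilon)-)\le H_\varepsilon(u(g))\le H_\varepsilon(u_i)+\gamma_i(u(g)-u_i)\le H_\varepsilon(u_i)+\gamma_i(S_g(t)-u_i). \]
The two outer terms both have $\nu$-mean $H_\varepsilon(u_i)$, so almost surely equality holds throughout. The second equality forces $u(g)=u_i$ and the third one $S_g(t)=u(g)$. This proves \eqref{eq:left}.
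\end{proof}

\section{Cost of capital minimization with finitely many layers}\label{sec:upper}

We return to the model of Section \ref{sec:model}, with or without the budget constraint, and put $q_n=\VaR_{\theta_n/(1+\theta_n)}(Y_{n+1})$.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold. For each $n$, let $\rho_n$ be mixture quasi-concave and let $Y_{n+1}$ be regular above $q_n$ with $k_n=r_{q_n}(Y_{n+1})+2<\infty$. Then for $N<\infty$
\[ J_n(x)=\min_{f\in D_n(x)\cap\G_{k_n}}L_nJ_{n+1}(x,f),\qquad x\in\R, \]
and there is an optimal Markov policy with $d_n^*(x)\in\G_{k_n}$ for all $n$ and $x$. For $N=\infty$ the same holds with $J$ in place of $J_n$ and $J_{n+1}$, and the policy can be chosen stationary.
\end{theorem}
\begin{proof}
We drop the time index and write $v$ for $J_{n+1}$ or $J$. Fix $x$, and for $g\in\F$ let
\[ X_g=\psi_v\big(g(Y)+\pi_R(g)-Z-x\big). \]
This random variable is in $L^p$ because $v$ grows at most linearly. Let $f\in D(x)$ minimize $Lv(x,f)=\rho(X_f)$. By Lemma \ref{lem:low} and the monotonicity of $\psi_v$ and $\rho$, we may assume $f\in\F^q$.

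Let $\nu$ be the lottery from Theorem \ref{thm:lottery} with $a=q$. It is concentrated on treaties $g\in\G_k$ with $\pi_R(g)=\pi_R(f)$, and these belong to $D(x)$. As $Z$ is independent of $Y$, the law of $(f(Y),Z)$ is the $\nu$-mixture of the laws of $(g(Y),Z)$. The premiums being equal, the law of $X_f$ is the $\nu$-mixture of the laws of the $X_g$. Mixture quasi-concavity yields
\[ Lv(x,f)\ge\inf_{g\in D(x)\cap\G_k}Lv(x,g). \]

It remains to find a measurable minimizer on the right-hand side. The sets $D(x)\cap\G_k$ contain $\id$, and their graph is closed in $\R\times\F$. So they are compact and depend upper semicontinuously on $x$. Let $(x_j,g_j)\to(x,g)$ and let $X_j$ be the corresponding random variables. They are dominated in $L^p$, and $\min\{X_j,X_g\}\to X_g$ almost surely since $\psi_v$ is lower semicontinuous. By monotonicity and the Fatou property, $Lv$ is lower semicontinuous. Under these conditions Proposition 2.4.3 in \citet{BR} provides a measurable minimizer, and Proposition \ref{prop:bellman} completes the proof.
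\end{proof}

The Bellman equation thus becomes a minimization over $2k_n-1$ attachment and exhaustion points. Their number depends only on the claims and the loading of the current period.

\section{Sharpness under Expected Shortfall}\label{sec:lower}

Rigidity by itself says nothing about optimality, because the value function is produced by the model and cannot be chosen freely. We now show that the kink caused by the budget constraint is enough to single out any rigid treaty in the tail, up to an arbitrarily small error.

In this section the budget constraint is imposed, and in every period the loading is $\theta$ and the risk measure is $\ES_\alpha$. Until Theorem \ref{thm:lower} we assume that
\[ \kappa=\frac1{(1+\theta)(1-\alpha)}>1,\qquad Y\in L^1_+\text{ is regular above }a=\VaR_\alpha(Y). \]
For $0\le\delta<1-\alpha$ put $\delta'=\delta/(1-\alpha)$, $\alpha_\delta=\alpha/(1-\delta)$, $a_\delta=\VaR_{\alpha_\delta}(Y)$ and
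\begin{align*}
R_\delta(g)&=\delta'\,\E g(Y)+(1-\delta')\ES_{\alpha_\delta}(g(Y))+\pi_R(g),&&g\in\F,\\
W_\delta(x)&=\min_{g\in D(x)}R_\delta(g),&&x\ge0.
\end{align*}
Note that $R_0$ is the objective of the static problem. Each $W_\delta$ is decreasing, and it is constant beyond $\bar\pi=(1+\theta)\E Y$.

\begin{lemma}\label{lem:static}
\begin{enumerate}
\item For $x\ge0$ and $g\in D(x)$ we have $R_\delta(g)\ge R_\delta(\id)-(\kappa-1)x$, with equality if and only if $g\in\F^{a_\delta}$ and $\pi_R(g)=x$.
\item As $\delta\downarrow0$, we have $a_\delta\to a$, and $R_\delta\to R_0$ and $W_\delta\to W_0$ uniformly.
\item $W_0$ is Lipschitz continuous and not constant.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $R_\delta(g)=\int_0^1g(\VaR_u(Y))\phi_\delta(u)\dif u+\pi_R(g)$, where $\phi_\delta=\delta'$ on $(0,\alpha_\delta)$ and $\phi_\delta=1/(1-\alpha)$ on $(\alpha_\delta,1)$. With $I=\id-g$, it follows that
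\[ R_\delta(\id)-R_\delta(g)\le\frac{\E I(Y)}{1-\alpha}-\pi_R(g)=(\kappa-1)\pi_R(g). \]
Equality holds exactly if $I(\VaR_u(Y))=0$ for all $u<\alpha_\delta$, that is, if $I(a_\delta)=0$. This proves a).

Part b) follows from the strict monotonicity of $S$ and from dominated convergence, since $0\le g\le\id$ and $\phi_\delta\to\phi_0$ boundedly almost everywhere.

As $R_0$ and $\pi_R$ are affine on $\F$, the function $W_0$ is convex. It is decreasing and satisfies $W_0(x)\ge W_0(0)-(\kappa-1)x$, so it is Lipschitz continuous. By a), the treaty $\min\{\id,a\}$ is strictly better than $\id$. Hence $W_0$ is not constant.
\end{proof}

By a), the static problem is indifferent between all ways of spending a given budget above $a$. The tie will be broken by the future cost of capital, which enters through
\[ w(s)=W_0(s^-),\qquad s\in\R. \]

\begin{lemma}\label{lem:separate}
Let $f\in\F^a$ be rigid and $O\subseteq\F$ an open neighborhood of $f$. There is a random variable $\zeta\ge0$ with finitely many values, independent of $Y$, such that
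\[ \E\,w(g(Y)-\zeta)>\E\,w(f(Y)-\zeta)\qquad\text{for all }g\in C=\{g\in\F^a\setminus O:\ \pi_R(g)=\pi_R(f)\}. \]
\end{lemma}
\begin{proof}
The set $C$ is compact, and we may assume it is not empty. For a probability measure $\nu$ on $C$ let $\Theta=\int S_g\,\nu(\dif g)-S_f$. This function vanishes on $(-\infty,0)$ and is integrable with integral zero. For $z\in\R$ put
\[ A(\nu,z)=\int\E\big[w(g(Y)-z)-w(f(Y)-z)\big]\,\nu(\dif g)=\int_\R w'(t-z)\Theta(t)\dif t. \]
By Lemma \ref{lem:static} c), $w'$ is bounded, supported in $[-\bar\pi,0]$ and not almost everywhere zero. Hence $A(\nu,\cdot)$ is continuous and integrable, has integral zero, and vanishes for $z\le0$.

Suppose $A(\nu,z)\le0$ for all $z\ge0$. Then $A(\nu,\cdot)\equiv0$. The Fourier transform of $w'$ is a non-zero entire function, so its zeros are isolated. The continuous Fourier transform of $\Theta$ must therefore vanish, and $\Theta\equiv0$ by right continuity. Thus $\nu$ replicates $f$, which is impossible because $f$ is rigid and $f\notin C$.

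We have shown that $\sup_{z\ge0}A(\nu,z)>0$ for all $\nu$. This supremum is lower semicontinuous in $\nu$, so its minimum over the weakly compact set of all $\nu$ is positive. Let $\lambda$ range over the finitely supported probability measures on $\R_+$. The function $\int A(\nu,z)\,\lambda(\dif z)$ is affine in each argument and continuous in $\nu$. By the minimax theorem of \citet{Fan}, there is a $\lambda$ for which it is positive for all $\nu$. Take $\zeta$ with law $\lambda$.
\end{proof}

The variable $\zeta$ will be the income in a rare bad year. The next lemma describes how Expected Shortfall weights such a year.

\begin{lemma}\label{lem:split}
Let $|V_0|,|V_1|\le\Gamma\in L^1$, and let the event $B$ be independent of $(V_0,V_1)$ with $\P(B)=\delta\in(0,1-\alpha)$. Then, as $M\to\infty$,
\[ \ES_\alpha\big(\1_BV_0+\1_{B^c}(V_1-M)\big)=\delta'\,\E V_0+(1-\delta')\big(\ES_{\alpha_\delta}(V_1)-M\big)+o(1), \]
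uniformly over all such $V_0,V_1$.
\end{lemma}
\begin{proof}
With $c=s-M$, the expression minimized in \eqref{eq:RU} becomes
\[ \delta'\,\E V_0+(1-\delta')\Big(s+\frac{\E(V_1-s)^+}{1-\alpha_\delta}-M\Big)+\delta'\,\E(s-M-V_0)^+. \]
The last term is non-negative. At $s=\VaR_{\alpha_\delta}(V_1)$ it is at most $\E(\VaR_{\alpha_\delta}(\Gamma)+\Gamma-M)^+$, which tends to zero.
\end{proof}

\begin{proposition}\label{prop:realize}
Let $f\in\F^a$ be rigid and contained in $\F^b$ for some $b>a$. Let $O$ be an open neighborhood of $f$ and $x=\pi_R(f)$. In each of the following classes there is a model with first claim $Y$ in which every optimal policy satisfies $d_0(x)\in O$.
\begin{enumerate}
\item Stationary models with $N=2$, any prescribed $\beta\in(0,1]$ and an income with finitely many values.
\item If $a>0$: non-stationary models with $N=3$, small $\beta$ and deterministic incomes, the first of which is any prescribed $z\in[0,a)$.
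\end{enumerate}
\end{proposition}
\begin{proof}
By monotonicity, the first treaty of an optimal policy minimizes $L_0J_1(x,\cdot)$ over $D(x)$. Let $\zeta$ and $C$ be as in Lemma \ref{lem:separate}.

a) Let $Z=\1_B\zeta+\1_{B^c}M$, where $B$ is independent of $(Y,\zeta)$ and has probability $\delta\in(0,1-\alpha)$. We first fix $\delta$ and let $M\to\infty$. Constants may depend on $\delta$ and $M$, but not on the treaty. Lemma \ref{lem:split} gives
\[ J_1(x')=-x'+W_\delta(x'^+)+\text{const}+o(1) \]
uniformly in $x'\in\R$. Hence, with $\ell=g(Y)+\pi_R(g)-Z-x$,
\[ L_0J_1(x,g)=\ES_\alpha\big((1+\beta)\ell+\beta W_\delta(\ell^-)\big)+\text{const}+o(1). \]
For $g\in D(x)$ we have $\ell^-\ge M-Y$ on $B^c$. There, $W_\delta(\ell^-)$ equals the constant $W_\delta(\bar\pi)$ unless $Y>M-\bar\pi$. Replacing it by this constant on $B^c$ causes an error which tends to zero in $L^1$, uniformly in $g$. We apply Lemma \ref{lem:split} again, with $(1+\beta)M$ in place of $M$, and obtain uniformly in $g\in D(x)$
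\begin{equation}\label{eq:expansion}
L_0J_1(x,g)=(1+\beta)R_\delta(g)+\beta\delta'P_\delta(g)+\text{const}+o(1),
\end{equation}
where
\[ P_\delta(g)=\E\,W_\delta\big((g(Y)+\pi_R(g)-\zeta-x)^-\big). \]
Choose $M=M(\delta)$ so that the error in \eqref{eq:expansion} is at most $\delta^2$ in absolute value.

Suppose that along a sequence $\delta\downarrow0$ there are minimizers $g_\delta\notin O$. By compactness we may assume $g_\delta\to g\in D(x)\setminus O$. For small $\delta$ we have $a_\delta\le b$, so $f$ minimizes $R_\delta$ on $D(x)$ by Lemma \ref{lem:static}. Comparing $g_\delta$ with $f$ in \eqref{eq:expansion} yields
\[ 0\le(1+\beta)\big(R_\delta(g_\delta)-R_\delta(f)\big)\le\beta\delta'\big(P_\delta(f)-P_\delta(g_\delta)\big)+2\delta^2. \]
The functions $R_\delta$ and $P_\delta$ converge uniformly to the bounded continuous functions $R_0$ and $P_0$. Letting $\delta\downarrow0$ gives $R_0(g)=R_0(f)$, and so $g\in C$ by Lemma \ref{lem:static} a). Dividing by $\delta'$ before taking the limit gives $P_0(g)\le P_0(f)$. Since $\pi_R(g)=\pi_R(f)=x$, this reads $\E\,w(g(Y)-\zeta)\le\E\,w(f(Y)-\zeta)$ and contradicts Lemma \ref{lem:separate}.

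b) Let $Y_3$ be an independent copy of $Y_1=Y$ and $Z_1=Z_3=z$. Fix $M>z+\max\zeta$ and an independent event $B$ of probability $1-\alpha$, and put $Y_2=\1_B(M-\zeta)$ and $Z_2=M-z$. Then $J_2(x')=-x'-z+W_0(x'^+)$. With a surplus $-s\le0$ at time $1$ nothing can be ceded, and $\ES_\alpha$ of an increasing function of $Y_2$ is its conditional expectation given $B$. Therefore
\begin{equation}\label{eq:deficit}
J_1(-s)=(1+\beta)s+\beta\,\E\,w(s+z-\zeta)+\text{const},\qquad s\ge0.
\end{equation}
Since $\psi_{J_1}$ is increasing,
\[ L_0J_1(x,g)=\frac1{1-\alpha}\int_\alpha^1\psi_{J_1}\big(g(\VaR_u(Y))+\pi_R(g)-z-x\big)\dif u. \]
The linear growth bound for $J_1$ is uniform in $\beta\le1$. So this expression converges to $R_0(g)-z-x$ as $\beta\downarrow0$, uniformly in $g$.

Suppose there are minimizers $g_\beta\notin O$ along a sequence $\beta\downarrow0$, without loss of generality with limit $g$. Then $g$ minimizes $R_0$ on $D(x)$ and hence lies in $C$. In particular, $g_\beta(a)+\pi_R(g_\beta)-z-x\to a-z>0$. For small $\beta$ and $h\in\{f,g_\beta\}$ we can thus insert \eqref{eq:deficit} and get
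\[ L_0J_1(x,h)=(1+\beta+\beta^2)R_0(h)+\frac{\beta^2}{1-\alpha}Q(h)+\text{const}, \]
where
\[ Q(h)=\int_\alpha^1\E\,w\big(h(\VaR_u(Y))+\pi_R(h)-x-\zeta\big)\dif u. \]
From $R_0(g_\beta)\ge R_0(f)$ we conclude $Q(g_\beta)\le Q(f)$, and by continuity $Q(g)\le Q(f)$. But $g$ and $f$ have premium $x$ and agree on $[0,a]$. Hence $Q(g)-Q(f)=\E\,w(g(Y)-\zeta)-\E\,w(f(Y)-\zeta)>0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\theta>0$, $\beta\in(0,1]$, and let $Y\in L^1_+$ be regular above $q=\VaR_{\theta/(1+\theta)}(Y)$. Consider stationary two-period models with claims $Y$, the budget constraint and $\rho=\ES_\alpha$.
\begin{enumerate}
\item For every $r\in\N_0$ with $r\le r_q(Y)$ there are a level $\alpha$, an income with finitely many values and an initial capital $x$ such that no optimal policy has $d_0(x)\in\F_{r+1}$. Any $\alpha>\theta/(1+\theta)$ with $r_{\VaR_\alpha(Y)}(Y)\ge r$ can be used.
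\item Let $\alpha>\theta/(1+\theta)$ and $a=\VaR_\alpha(Y)$. Suppose that $\bar y=\infty$ and $Y$ has a strictly log-convex density on $(a,\infty)$. For every $f\in\F^a$ and every open neighborhood $O$ of $f$ there are an income with finitely many values and an initial capital $x$ such that every optimal policy has $d_0(x)\in O$.
\end{enumerate}
\end{theorem}
\begin{proof}
The condition $\alpha>\theta/(1+\theta)$ means $\kappa>1$. It also implies $q\le\VaR_\alpha(Y)<\bar y$, so $Y$ is regular above $a=\VaR_\alpha(Y)$.

a) We have $a\to q$ as $\alpha\downarrow\theta/(1+\theta)$. Hence there are levels with $r_a(Y)\ge r$. Apply Proposition \ref{prop:realize} a) to the treaty from Theorem \ref{thm:rigid} a) and the open set $O=\F\setminus\F_{r+1}$.

b) Divide $[a,a+m\Delta]$ into $m$ cells of length $\Delta=m^{-1/2}$. Let $f_m$ have slope one on $[0,a+\Delta]$ and on an initial part of each further cell, whose length is the increment of $f$ over that cell. Let it have slope zero elsewhere. Then $|f_m-f|\le2\Delta$ on $[0,a+m\Delta]$, so $f_m\in O$ for large $m$. By Theorem \ref{thm:rigid} b), $f_m$ is rigid, and Proposition \ref{prop:realize} a) applies.
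\end{proof}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} identify $r_q(Y)+2$ as the least number of layers which suffices in all models of Theorem \ref{thm:upper} with claims $Y$ and loading $\theta$.

\begin{remark}
The lower bound concerns the worst case over models with given claims, and a particular model may need fewer layers. By Proposition \ref{prop:realize} b), random income is not essential when $\VaR_\alpha(Y)>0$. We do not determine the worst case over models which are stationary and also have deterministic income.
\end{remark}

\section{Connection to other optimality criteria}\label{sec:other}

Theorem \ref{thm:lottery} makes no reference to the cost of capital. In the static case it shows what remains of Arrow's theorem when the utility need not be concave.

\begin{proposition}
Let $Y\in L^1_+$ be regular above $0$ and $k\in\N$. The following are equivalent.
\begin{enumerate}
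\item[(i)] $k\ge r_0(Y)+2$.
\item[(ii)] For every increasing Lipschitz function $u$ and every $P\in[0,(1+\theta)\E Y]$, the maximum of $\E\,u(-f(Y))$ over $\{f\in\F:\pi_R(f)=P\}$ is attained in $\F_k$.
\end{enumerate}
In particular, (ii) holds with $k=2$ if and only if $Y$ has a log-concave density on $(0,\bar y)$.
\end{proposition}
\begin{proof}
A maximizer exists by compactness. Under (i) it is replicated by a lottery on $\F_k$, and almost every treaty drawn is a maximizer, too.

If (i) fails, Theorem \ref{thm:rigid} a) with $r=k-1$ gives a rigid $f\notin\F_k$. Consider the mixtures of the laws of $g(Y)$ over $g\in\F_k$ with $\pi_R(g)=\pi_R(f)$. They form a convex and weakly compact set which does not contain the law of $f(Y)$. By the Hahn--Banach theorem there is a bounded Lipschitz function $\phi$ with $\E\,\phi(f(Y))>\E\,\phi(g(Y))$ for all these $g$. For large $c$, the function $u(s)=\phi(-s)+cs$ is increasing. It violates (ii) with $P=\pi_R(f)$, because the linear term is constant on the feasible set.
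\end{proof}

In the dynamic model, the law of the entire surplus process $X^\pi=(X_n^\pi)_n$ can be reproduced.

\begin{proposition}\label{prop:path}
Let $N\le\infty$, fix the initial capital, and let each $Y_{n+1}$ be regular above $0$ with $k_n=r_0(Y_{n+1})+2<\infty$. Let $\Pi'$ be the set of policies with $d_n(h_n)\in\G_{k_n}$ for all $n$ and $h_n$. For every policy $\pi$, the law of $X^\pi$ is a mixture of laws of $X^{\pi'}$ with $\pi'\in\Pi'$. Consequently,
\[ \inf_\pi\rho\big(\Psi(X^\pi)\big)=\inf_{\pi\in\Pi'}\rho\big(\Psi(X^\pi)\big) \]
for every mixture quasi-concave $\rho$ and every Borel function $\Psi$ with $\Psi(X^\pi)\in L^p$ for all $\pi$.
\end{proposition}
\begin{proof}
Fix $n$ and consider the pairs $(f,\nu)$ in which $\nu$ is a lottery on $\G_{k_n}$ replicating $f$. They form a compact set, as the test functions in the proof of Theorem \ref{thm:lottery} show, and every $f\in\F$ occurs. The Kuratowski--Ryll-Nardzewski theorem yields a Borel selection $f\mapsto\nu_f$. By Lemma 3.22 in \citet{Kallenberg}, there is a Borel map $G_n:\F\times[0,1]\to\G_{k_n}$ such that $G_n(f,\cdot)$ has law $\nu_f$ under Lebesgue measure. We redefine $G_n(f,\xi)=\id$ on the null set of $\xi$ for which its premium differs from that of $f$.

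Under $\pi$, the treaty at time $n$ is a measurable function $f_n(x_0,\dots,x_n)$ of the surplus path. For a sequence $\xi=(\xi_n)$ in $[0,1]$, let $\pi^\xi\in\Pi'$ choose $G_n(f_n(x_0,\dots,x_n),\xi_n)$. Now draw the $\xi_n$ uniformly and independently of each other and of the model. The conditional law of the next surplus given the past surpluses is then the same as under $\pi$. Hence the two processes have the same law, and conditioning on $\xi$ gives the mixture.
\end{proof}

With $\rho=\E$ and $\Psi$ an indicator function, Proposition \ref{prop:path} covers the probability of ruin at a renewal date, over a finite or infinite horizon. With $\Psi=\sum_{n<N}\beta^n(X_n-X_{n+1})$ and $N<\infty$, it covers spectral risk measures of the total discounted loss as in \citet{BG}, including the budget-constrained case.

\section{Examples}\label{sec:examples}

\begin{example}[Log-concave claims]
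We have $r_0(Y)=0$ for the uniform distribution on $[0,1]$ and for gamma and Weibull distributions with shape parameter at least one. The same is true for compound Poisson claims with intensity $\lambda$ and exponential severities of rate $\mu$. Indeed, their density on $(0,\infty)$ is
\[ \lambda\mu e^{-\lambda-\mu y}\sum_{i=0}^\infty\frac{(\lambda\mu y)^i}{i!\,(i+1)!}=\lambda\mu e^{-\lambda-\mu y}\prod_{i=1}^\infty\Big(1+\frac{4\lambda\mu y}{j_i^2}\Big), \]
where the $j_i$ are the positive zeros of the Bessel function of the first kind of order one, and each factor is log-concave. In all these cases, Theorem \ref{thm:upper} reduces the problem to the ceded losses
\[ \min\{(y-c_1)^+,\,c_2-c_1\}+(y-c_3)^+,\qquad0\le c_1\le c_2\le c_3\le\infty. \]
In particular, this gives the form of an optimal policy in Example 7.4 of \citet{Glauner}, for every planning horizon. By Theorem \ref{thm:lower} a) with $r=0$, a single layer does not suffice for all income distributions.
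\end{example}

\begin{example}[Spliced claims]
If the density on $(q,\bar y)$ consists of $m$ positive log-concave pieces, then $r_q(Y)\le m-1$ and $m+1$ layers suffice. For a histogram density with positive bars, the exceptional points are exactly the jumps. With $j$ jumps in $(q,\bar y)$, the sharp number of layers is $j+2$.
\end{example}

\begin{example}[Heavy-tailed claims]
Let $Y\in L^1_+$ be regular above $q$ with $\E e^{\lambda Y}=\infty$ for all $\lambda>0$. Then $r_a(Y)=\infty$ for every $a\ge q$, since an integrable log-concave function on a half-line decays exponentially. By Theorem \ref{thm:lower} a), there is no bound on the number of layers at any level $\alpha>\theta/(1+\theta)$.

Part b) of that theorem applies to Pareto claims with finite mean and to Weibull claims with shape parameter below one. It applies to lognormal claims with parameters $\mu,\sigma^2$ if $\VaR_\alpha(Y)\ge\exp(\mu+1-\sigma^2)$. It also applies to gamma claims with shape parameter below one, although these are light-tailed. The number of layers is thus governed by the curvature of the log-density, and a light tail alone does not keep it finite.
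\end{example}

\begin{thebibliography}{99}
\small

\bibitem[Acciaio et al.(2026)]{Acciaio}
Acciaio, B., Garcia Flores, B., Marini, A., and Pammer, G. (2026). Dynamic reinsurance via martingale transport. arXiv:2601.10375.

\bibitem[Arrow(1963)]{Arrow}
Arrow, K.~J. (1963). Uncertainty and the welfare economics of medical care. \emph{American Economic Review}, 53:941--973.

\bibitem[B\"auerle and Glauner(2021)]{BG}
B\"auerle, N. and Glauner, A. (2021). Minimizing spectral risk measures applied to Markov decision processes. \emph{Mathematical Methods of Operations Research}, 94:35--69.

\bibitem[B\"auerle and Rieder(2011)]{BR}
B\"auerle, N. and Rieder, U. (2011). \emph{Markov Decision Processes with Applications to Finance}. Springer.

\bibitem[Borch(1960)]{Borch}
Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. \emph{Transactions of the 16th International Congress of Actuaries}, 597--610.

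\bibitem[Cai and Tan(2007)]{CaiTan}
Cai, J. and Tan, K.~S. (2007). Optimal retention for a stop-loss reinsurance under the VaR and CTE risk measures. \emph{ASTIN Bulletin}, 37:93--112.

\bibitem[Chi and Tan(2013)]{ChiTan}
Chi, Y. and Tan, K.~S. (2013). Optimal reinsurance with general premium principles. \emph{Insurance: Mathematics and Economics}, 52:180--189.

\bibitem[Cui et al.(2013)]{Cui}
Cui, W., Yang, J., and Wu, L. (2013). Optimal reinsurance minimizing the distortion risk measure under general reinsurance premium principles. \emph{Insurance: Mathematics and Economics}, 53:74--85.

\bibitem[Dickson and Waters(2006)]{DicksonWaters}
Dickson, D.~C.~M. and Waters, H.~R. (2006). Optimal dynamic reinsurance. \emph{ASTIN Bulletin}, 36:415--432.

\bibitem[Fan(1953)]{Fan}
Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47.

\bibitem[Fradelizi and Gu\'edon(2004)]{FG}
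Fradelizi, M. and Gu\'edon, O. (2004). The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete \& Computational Geometry}, 31:327--335.

\bibitem[Glauner(2020)]{Glauner}
Glauner, A. (2020). Dynamic reinsurance in discrete time minimizing the insurer's cost of capital. arXiv:2012.09648.

\bibitem[Jin et al.(2023)]{JinXuZou}
Jin, Z., Xu, Z.~Q., and Zou, B. (2023). Optimal moral-hazard-free reinsurance under extended distortion premium principles. arXiv:2304.08819.

\bibitem[Kallenberg(2002)]{Kallenberg}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}. Springer, 2nd edition.

\bibitem[Kaluszka(2005)]{Kaluszka}
Kaluszka, M. (2005). Truncated stop loss as optimal reinsurance agreement in one-period models. \emph{ASTIN Bulletin}, 35:337--349.

\bibitem[Kleiner et al.(2021)]{KMS}
Kleiner, A., Moldovanu, B., and Strack, P. (2021). Extreme points and majorization: Economic applications. \emph{Econometrica}, 89:1557--1593.

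\bibitem[Lov\'asz and Simonovits(1993)]{LS}
Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms}, 4:359--412.

\bibitem[Rockafellar(1970)]{Rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Rockafellar and Uryasev(2002)]{RU}
Rockafellar, R.~T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26:1443--1471.

\bibitem[Sch\"al(2004)]{Schael}
Sch\"al, M. (2004). On discrete-time dynamic programming in insurance: Exponential utility and minimizing the ruin probability. \emph{Scandinavian Actuarial Journal}, 2004(3):189--210.

\bibitem[Winkler(1988)]{Winkler}
Winkler, G. (1988). Extreme points of moment sets. \emph{Mathematics of Operations Research}, 13:581--587.

\bibitem[Xu et al.(2019)]{XuZhouZhuang}
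Xu, Z.~Q., Zhou, X.~Y., and Zhuang, S.~C. (2019). Optimal insurance under rank-dependent utility and incentive compatibility. \emph{Mathematical Finance}, 29:659--692.

\end{thebibliography}

\end{document}
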